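# A Short Convergence Analysis of the Modified Frank-Wolfe Algorithm for Minimum-Area Enclosing Ellipsoidal Cylinders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two convergence theorems of Ahipaşaoğlu and Todd for the Frank-Wolfe algorithm with away steps, applied to the minimum-area enclosing ellipsoidal cylinder problem. As in their work, we assume that the information matrices of the iterates are nonsingular and that the associated variances are bounded by a constant $C$. For $m$ points and $0<\epsilon<1$, the algorithm then finds an $\epsilon$-approximate optimal solution within $m+20C/\epsilon$ iterations. It also does so within $O(1+\ln(1/\epsilon))$ iterations, with a constant depending on the data and on $C$. The second bound does not need the second-order sufficiency and linear independence conditions imposed in the original.

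## 1 Introduction

We consider $m$ points in $\mathbf R^n$ and seek, among the ellipsoidal cylinders that contain them, one whose section by a given $k$-dimensional subspace is smallest. This is the minimum-area enclosing ellipsoidal cylinder (MAEC) problem. Its dual is the $D_k$-optimal design problem of statistics, and the case $k=n$ is the minimum-volume enclosing ellipsoid problem. For background, see Silvey and Titterington [12] and Todd [13].

Atwood [3] proposed solving the dual by what amounts to the Frank-Wolfe method [5] with the away steps of Wolfe [15]. Ahipaşaoğlu and Todd [2] analyzed this algorithm, assuming that the information matrices stay nonsingular and the variances stay below a constant $C$ (Assumption 3.1 below). Their Theorem 4.1 bounds the work needed to reach accuracy $\epsilon$ by

$$O\big(knm(\epsilon^{-1}+\ln k+\ln\ln m)+nm^2\big)\tag{1.1}$$

operations, where the hidden constant depends on $C$. Their Theorem 4.2 gives a bound of $\tilde Q+\tilde M\ln(1/\epsilon)$ iterations, with constants depending on the data and on $C$. It also requires the strong second-order sufficient condition and linear independence of the active constraints at the primal solution. The first proof treats forward and away steps separately and counts iterations in two phases. The second adds duality, a perturbed primal problem, and the stability theory of Robinson [11].

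We prove both theorems under Assumption 3.1 alone. One inequality for Cholesky factors takes the place of duality and perturbation theory. One comparison of derivatives handles steps in both directions, and one integral counts the iterations for both rates. No result of [2] is used in the proofs.

Much of the framework is borrowed. Weighing the gain of a step against the optimality gap goes back to Khachiyan [9], and the count of drop steps is that of Todd and Yıldırım [14]. For $k=n$, Ahipaşaoğlu, Sun, and Todd [1] proved local linear convergence, and Zhao [16] proved global linear convergence using self-concordant barriers. Beck and Shtern [4] obtained linear rates for away steps from quadratic growth and Hoffman's bound [7], and we follow that plan; see also Lacoste-Julien and Jaggi [10]. These results do not apply directly when $k<n$, since the negated objective is then neither strongly convex nor a barrier as a function of the information matrix. The closest recent work is that of Harman [6], who treats a class of criteria including $D_k$-optimality, with a positive definite prior information matrix. He describes the polytope of optimal designs, and obtains quadratic growth and a geometric rate for a randomized vertex-exchange method.

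Section 2 sets up the problem and proves the Cholesky inequality. Section 3 states the algorithm and estimates the gain of one step. The two convergence theorems are proved in Section 4, and Section 5 has some closing comments.

## 2 Problem formulation and a basic inequality

### 2.1 Problem definition, normalization

Let the columns $x_i=(z_i;y_i)$ of $X=\begin{bmatrix}Z\\ Y\end{bmatrix}\in\mathbf R^{n\times m}$ span $\mathbf R^n$, where $Y$ has $k\ge1$ rows. We write $e$ for the vector of ones, $e_j$ for the $j$th unit vector, $U$ for $\mathrm{Diag}(u)$, and $V$ for $\mathrm{Diag}(v)$. On matrices, $\bullet$ is the trace inner product and $\|\cdot\|$ is the Frobenius norm.

Let $\Delta$ be the unit simplex in $\mathbf R^m$, and let $\Delta^+:=\{u\in\Delta: XUX^T\succ0\}$. For $u\in\Delta^+$, the dual objective is

$$g(u):=\ln\det XUX^T-\ln\det ZUZ^T.$$

Its gradient is $\omega(u):=\xi(u)-\zeta(u)$, where the variances are

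$$\xi_i(u):=x_i^T(XUX^T)^{-1}x_i,\qquad \zeta_i(u):=z_i^T(ZUZ^T)^{-1}z_i.$$

Terms involving $Z$ are omitted if $k=n$. We set $g^*:=\sup_{\Delta^+}g$ and $\delta(u):=g^*-g(u)$.

Consider the Cholesky factorization

$$XUX^T=LL^T,\qquad L=\begin{bmatrix}L_{ZZ}&0\\ L_{YZ}&L_{YY}\end{bmatrix}.$$

Since $ZUZ^T=L_{ZZ}L_{ZZ}^T$, we have

$$g(u)=2\sum_{r>n-k}\ln L_{rr}.\tag{2.1}$$

Multiplying $X$ on the left by a nonsingular lower triangular matrix leaves the functions $\xi,\zeta,\omega$ unchanged and adds a constant to $g$. Using the matrix $L^{-1}$, we can therefore arrange, for any one $u\in\Delta^+$, that

$$XUX^T=I,\qquad g(u)=0,\qquad \xi_i(u)=\|x_i\|^2,\qquad \omega_i(u)=\|y_i\|^2.$$

We call this *normalizing at $u$*. It shows at once that

$$0\le\zeta_i(u),\,\omega_i(u)\le\xi_i(u),\qquad u^T\xi(u)=n,\qquad u^T\omega(u)=k.\tag{2.2}$$

**Definition 2.1** *For $u\in\Delta^+$, let*

$$\gamma(u):=\frac1k\max\Big\{\max_i\,(\omega_i(u)-k),\ \max_{i:\,u_i>0}(k-\omega_i(u))\Big\}.$$

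*We say that $u$ is an $\epsilon$-approximate optimal solution if $\gamma(u)\le\epsilon$.*

This agrees with Definition 2.1 of [2]. Indeed, with $K:=L_{YY}L_{YY}^T$ and $E:=-L_{YZ}L_{ZZ}^{-1}$, we have $\omega_i(u)=(y_i+Ez_i)^TK^{-1}(y_i+Ez_i)$. In particular, if $\gamma(u)\le\epsilon$, all the points lie in the cylinder $(y+Ez)^TK^{-1}(y+Ez)\le(1+\epsilon)k$.

### 2.2 Bounding the optimality gap

Let $J:=[\,0\ \ I_k\,]\in\mathbf R^{k\times n}$.

**Lemma 2.1** *Let $u,v\in\Delta^+$, normalize at $u$, and let $R$ consist of the last $k$ rows of the Cholesky factor of $XVX^T$. Then*

$$g(v)-g(u)\ \le\ 2(R\bullet J-k)\ =\ \omega(u)^Tv-k-\|R-J\|^2.\tag{2.3}$$

*Moreover,*

$$\delta(u)\le 2k\big(\sqrt{1+\gamma(u)}-1\big)\le k\gamma(u).\tag{2.4}$$

**Proof:** The inequality in (2.3) follows from (2.1) and $\ln t\le t-1$. The equality follows by expanding $\|R-J\|^2$, since

$$\|R\|^2=\mathrm{Tr}\,(YVY^T)=\sum_i v_i\|y_i\|^2=\omega(u)^Tv.$$

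The last display also gives $\|R\|^2\le k(1+\gamma(u))$, so that $R\bullet J\le\|R\|\,\|J\|\le k\sqrt{1+\gamma(u)}$. Taking the supremum over $v$ in (2.3) yields (2.4). □

Discarding the last term of (2.3) gives $g(v)-g(u)\le\omega(u)^Tv-k=\omega(u)^T(v-u)$, which holds in any coordinates. Thus $g$ is concave on $\Delta^+$.

## 3 The algorithm

### 3.1 Statement and cost of an iteration

Given $u$ and an index $j$, write $u(\lambda):=(u+\lambda e_j)/(1+\lambda)$, with $u(\infty):=e_j$.

> **Algorithm 1.**
>
> **Input:** $X$, $k$, $\epsilon>0$, and a starting point $u\in\Delta^+$.
>
> **Step 1.** If $\gamma(u)\le\epsilon$, STOP.
>
> **Step 2.** Choose $j$ such that either (a) $\omega_j(u)=k(1+\gamma(u))$, or (b) $u_j>0$ and $\omega_j(u)=k(1-\gamma(u))$.
>
> **Step 3.** Replace $u$ by the point $u(\lambda)$ that maximizes $g$, where $0\le\lambda\le\infty$ in case (a) and $-u_j\le\lambda\le0$ in case (b). Go to Step 1.

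Algorithm 1 of [2] is the special case that starts at $e/m$ and prefers (b) in a tie. In case (b), (2.2) gives $u_j<1$, so $1+\lambda>0$. A step of type (b) with $\lambda=-u_j$ is called a *drop step*.

Only the far end of the search interval can lie outside $\Delta^+$, because the support of $u(\lambda)$ contains that of $u$ elsewhere. The value assigned to $g$ at such an end point will not matter: we compare the new iterate only with points of $\Delta^+$.

Let $u^0,u^1,\dots$ be the iterates, and put $\gamma_l:=\gamma(u^l)$ and $\delta_l:=\delta(u^l)$.

**Assumption 3.1** *There is a constant $C$ such that every iterate satisfies $u^l\in\Delta^+$ and $\xi(u^l)\le Ce$.*

This is the hypothesis of Lemma 4.2 of [2], on which both convergence theorems there rest. (If it is imposed only for $l\ge1$, our results apply from $u^1$ on, at the cost of one iteration.) By (2.2), it implies $1\le k\le n\le C$ and $\gamma_l\le C$.

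Abbreviate $\xi_j(u),\zeta_j(u),\omega_j(u)$ to $\xi,\zeta,\omega$. The formula for the determinant of a rank-one update gives

$$\phi(\lambda):=g(u(\lambda))-g(u)=\ln(1+\lambda\xi)-\ln(1+\lambda\zeta)-k\ln(1+\lambda),$$

so that

$$\phi'(\lambda)=\frac{\omega}{(1+\lambda\xi)(1+\lambda\zeta)}-\frac{k}{1+\lambda}.\tag{3.1}$$

By concavity, the line search ends at a zero of $\phi'$ in the search interval, or at the far end if there is none. It therefore requires only the solution of an equation of degree at most two.

With $p:=(XUX^T)^{-1}x_j$ and $\eta:=\lambda/(1+\lambda\xi)$, the Sherman-Morrison formula gives the new inverse and variances as

$$(1+\lambda)\big((XUX^T)^{-1}-\eta pp^T\big)\qquad\text{and}\qquad(1+\lambda)\big(\xi_i(u)-\eta(x_i^Tp)^2\big).$$

The same formulae hold for $Z$ and $\zeta$. (Under Assumption 3.1, $\lambda=\infty$ can occur only in the trivial case $n=1$.) Hence an iteration costs $O(nm)$ operations, after an initialization costing $O(n^2m)$.

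### 3.2 The gain of a step

**Lemma 3.1** *Under Assumption 3.1, if the step from $u^l$ is not a drop step, then*

$$\delta_l-\delta_{l+1}\ \ge\ \frac kC\big(\sqrt{1+\gamma_l}-1\big)^2\qquad\text{and}\qquad \delta_l-\delta_{l+1}\ \ge\ \frac{\gamma_l^2}{4C^2}.$$

**Proof:** Take $u=u^l$ above, and define

$$\psi(\lambda):=\frac{\omega}{(1+\lambda C)^2}-k,\qquad \bar\lambda:=\frac{\sqrt{\omega/k}-1}{C}.$$

Let $\lambda$ be an interior point of the search interval lying strictly between $0$ and $\bar\lambda$, so that $1+\lambda C>0$. Since $0\le\zeta\le\xi\le C$, comparing (3.1) with $\psi$ term by term gives

$$\phi'(\lambda)\ge\psi(\lambda)>0\ \text{ in case (a)},\qquad \phi'(\lambda)\le\psi(\lambda)<0\ \text{ in case (b)}.$$

If $\bar\lambda\le-u_j$, we are in case (b) and $\phi'<0$ throughout $(-u_j,0)$, so the step is a drop step. Hence $\bar\lambda>-u_j$, and $u(\bar\lambda)\in\Delta^+$ is available to the line search. In both cases,

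$$\delta_l-\delta_{l+1}\ \ge\ \phi(\bar\lambda)\ \ge\ \int_0^{\bar\lambda}\psi(\lambda)\,d\lambda\ =\ \frac{(\sqrt\omega-\sqrt k)^2}{C}.$$

Now $\omega=k(1\pm\gamma_l)$. The first bound follows because, in case (b), $1-\sqrt{1-\gamma_l}\ge\gamma_l/2\ge\sqrt{1+\gamma_l}-1$. The second follows because $|\sqrt\omega-\sqrt k|=k\gamma_l/(\sqrt\omega+\sqrt k)\ge\gamma_l/(2\sqrt C)$. □

## 4 Convergence analysis

Both rates come from the next lemma. Bounding a number of steps by such an integral is a familiar device; see, e.g., Karp, Upfal, and Wigderson [8].

**Lemma 4.1** *Let Assumption 3.1 hold, and let $h$ be positive and nondecreasing on $[0,\infty)$. If $\delta_l-\delta_{l+1}\ge h(\delta_l)$ at every step that is not a drop step, then the algorithm stops after at most*

$$m+2\int_0^{\delta_0}\frac{ds}{h(s)}$$

*iterations.*

**Proof:** The gaps $\delta_l$ are nonnegative and nonincreasing. At a step that is not a drop step,

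$$\int_{\delta_{l+1}}^{\delta_l}\frac{ds}{h(s)}\ge\frac{\delta_l-\delta_{l+1}}{h(\delta_l)}\ge1.$$

So the number $N$ of such steps is at most $\int_0^{\delta_0}ds/h(s)$. Each of them adds at most one index to the support of $u$, while each drop step removes one. Hence there are at most $m+N$ drop steps. □

### 4.1 Global convergence

**Theorem 4.1** *Let $\epsilon\in(0,1)$. Under Assumption 3.1, Algorithm 1 finds an $\epsilon$-approximate optimal solution in at most $m+20C/\epsilon$ iterations, using $O(nm^2+Cnm/\epsilon)$ operations. The hidden constant is absolute.*

**Proof:** Let $\rho:=\sqrt{1+\epsilon}-1\ge2\epsilon/5$. Until the algorithm stops, $\sqrt{1+\gamma_l}-1$ exceeds $\rho$, and by (2.4) it is at least $\delta_l/(2k)$. By Lemma 3.1, we can apply Lemma 4.1 with

$$h(s):=\frac kC\max\Big\{\rho,\frac s{2k}\Big\}^2.$$

Splitting the integral at $s=2k\rho$, we find

$$\int_0^\infty\frac{ds}{h(s)}=\frac Ck\Big(\frac{2k}\rho+\frac{2k}\rho\Big)=\frac{4C}\rho\le\frac{10C}\epsilon .$$

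The operation count follows from Section 3.1 and $n\le m$. □

Since the constant in (1.1) may depend on $C$, this implies Theorem 4.1 of [2].

### 4.2 Linear convergence

For a linear rate, we replace (2.4) by a bound quadratic in $\gamma$. We need a special case of Hoffman's bound [7], and include a standard proof.

**Lemma 4.2** *For each linear map $T$ from $\mathbf R^m$ to a Euclidean space, there is a constant $\theta>0$ with the following property. For all $u,u^*\in\Delta$, some $v\in\Delta$ satisfies $Tv=Tu^*$ and $\|v-u\|_1\le\theta\|Tu-Tu^*\|$.*

**Proof:** Choose $v\in\Delta$ with $Tv=Tu^*$ to minimize $\|v-u\|_1$. Let $Q$ be the closed cone of vectors $q$ with $e^Tq=0$ such that each $q_i$ is zero or has the sign of $v_i-u_i$.

Suppose $Tq=0$ for some nonzero $q\in Q$. For small $t>0$, the point $v-tq$ lies componentwise between $u$ and $v$, so it belongs to $\Delta$. It has the same image as $v$ and is closer to $u$, a contradiction.

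By compactness of the unit sphere, it follows that $\|q\|_1\le\theta_Q\|Tq\|$ on $Q$ for some constant $\theta_Q$. This applies to $q=v-u$. Only finitely many cones $Q$ can arise, and we let $\theta$ be the largest $\theta_Q$. □

**Proposition 4.1** *For each $C$ there is a constant $A>0$, depending only on $X$, $k$, and $C$, such that $\delta(u)\le A\gamma(u)^2$ whenever $u\in\Delta^+$ and $\xi(u)\le Ce$.*

**Proof:** The points in question form the set

$$\Delta_C:=\{u\in\Delta:\ x_ix_i^T\preceq C\,XUX^T\text{ for all }i\}.$$

(These inequalities force $XUX^T\succ0$, as the $x_i$ span $\mathbf R^n$.) This set is compact, and we may suppose it is nonempty. Let $u^*$ minimize $\max_i\omega_i$ over $\Delta_C$, and call the minimum $k+c$. If $c>0$, then $k\gamma\ge c$ on $\Delta_C$, and (2.4) gives $\delta\le k^2\gamma^2/c$.

Otherwise $\omega(u^*)\le ke$, so $g(u^*)=g^*$ by (2.3). Normalize at $u^*$. Then $g^*=0$, $\|x_i\|^2\le C$ for all $i$, and the linear map $Tu:=YUX^T$ satisfies $Tu^*=J$.

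Fix $u\in\Delta_C$, and write $\delta,\gamma,\omega_i$ for the values at $u$. Let $L$ be the Cholesky factor of $XUX^T$, and let $R=[\,L_{YZ}\ \ L_{YY}\,]$. Applying (2.3) to the pair $(u^*,u)$, and using $\omega(u^*)^Tu\le k$, we obtain

$$\|R-J\|^2\le\delta .$$

Next,

$$Tu-J=RL^T-J=(R-J)L^T+[\,0\ \ \ L_{YY}^T-I_k\,],$$

and $\|L\|^2=\sum_iu_i\|x_i\|^2\le C$. Therefore $\|Tu-J\|\le(\sqrt C+1)\sqrt\delta$. Lemma 4.2 now provides $v\in\Delta$ with

$$YVX^T=J,\qquad\|v-u\|_1\le\theta(\sqrt C+1)\sqrt\delta.\tag{4.1}$$

For $0<t\le1$, the point $v_t:=(1-t)v+tu^*$ lies in $\Delta^+$ and satisfies $Tv_t=J$. Its information matrix is thus block diagonal with last block $I_k$, so $g(v_t)=0=g^*$. Apply (2.3) to the pair $(u,v_t)$ and let $t\to0$. With (2.2), this gives

$$\delta\ \le\ \omega(u)^Tv-k\ =\ \sum_i(\omega_i-k)(v_i-u_i)\ \le\ k\gamma\|v-u\|_1.\tag{4.2}$$

The last inequality holds term by term. If $u_i>0$, then $|\omega_i-k|\le k\gamma$. If $u_i=0$, then $\omega_i-k\le k\gamma$ and $v_i-u_i\ge0$.

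Combining (4.1) and (4.2) yields $\delta\le k^2\theta^2(\sqrt C+1)^2\gamma^2$. □

**Theorem 4.2** *Let $\epsilon\in(0,1)$. Under Assumption 3.1, Algorithm 1 finds an $\epsilon$-approximate optimal solution in at most*

$$m+8AC^2\big(1+2\ln(C/\epsilon)\big)$$

*iterations, where $A=A(X,k,C)$ is the constant of Proposition 4.1.*

**Proof:** Until the algorithm stops, $\gamma_l^2\ge\max\{\epsilon^2,\delta_l/A\}$. By Lemma 3.1, we can apply Lemma 4.1 with

$$h(s):=\frac{\max\{\epsilon^2,s/A\}}{4C^2}.$$

Since $\delta_0\le A\gamma_0^2\le AC^2$, splitting the integral at $s=A\epsilon^2$ gives

$$\int_0^{\delta_0}\frac{ds}{h(s)}\le\int_0^{AC^2}\frac{ds}{h(s)}=4AC^2\big(1+2\ln(C/\epsilon)\big).\qquad\square$$

This bound has the form $\tilde Q+\tilde M\ln(1/\epsilon)$, so it implies Theorem 4.2 of [2], without Assumption 4.1 of that paper.

## 5 Discussion and conclusions

Under Assumption 3.1, both rates for the MAEC problem follow from the inequality (2.3) and the one-step estimate of Lemma 3.1, together with Hoffman's bound for the linear rate. The regularity conditions in [2] serve to make the optimal multiplier vector unique and stable under perturbation. They are unnecessary here because we compare each iterate with a nearest point of the polytope $\{v\in\Delta: YVX^T=J\}$, rather than with one fixed solution.

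When $k=n$, Assumption 3.1 holds automatically. The iterates then stay in the compact set $\{u\in\Delta:\det XUX^T\ge\det XU^0X^T\}$, on which $\xi$ is bounded. Theorem 4.2 therefore also gives a short proof of the known linear convergence for enclosing ellipsoids [1, 16], although our constant $A$ is not explicit.

When $k<n$, we have not removed Assumption 3.1. Nor have we analyzed the variant proposed in [2] for iterates at which $ZUZ^T$ is singular.
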